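# A Short Convergence Proof of the Extended Barzilai-Borwein Method for Strictly Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2010, Narushima, Wakamatsu and Yabe introduced a gradient method whose inverse step size is a convex combination of weighted Rayleigh quotients, with bounded delays and exponents from a finite set. They proved its global convergence for strictly convex quadratic functions by an induction over the eigencomponents of the error. We give a short, self-contained proof of this theorem that needs no such induction. When the gradient is measured in the norm defined by a large negative power of the Hessian, each step contracts relative to the largest of the recent values. We also reprove their Q-superlinear convergence theorem, which assumes that the normalized steps converge. Finally, the same argument shows that the R-linear convergence factor on these functions is at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Hessian.

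**Key words:** *Barzilai-Borwein method, gradient method with retards, global convergence, R-linear convergence, Q-superlinear convergence*

**Mathematics Subject Classification:** *90C20, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min\quad f(x)=\frac12x^TAx-b^Tx, \tag{1.1}$$

where $b\in\mathbf R^n$ and $A\in\mathbf R^{n\times n}$ is symmetric positive definite. We write $x_*=A^{-1}b$ for the solution, $0<\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $A$, and $\kappa=\lambda_n/\lambda_1$. A gradient method for (1.1) has the form

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_k=Ax_k-b. \tag{1.2}$$

Barzilai and Borwein [2] took $\alpha_k$ to be the Rayleigh quotient of $A$ at the previous gradient. With this choice neither $f(x_k)$ nor the Euclidean norm $\|g_k\|$ need decrease, which makes the analysis difficult. Raydan [11] proved global convergence, and Dai and Liao [4] proved R-linear convergence. Friedlander, Martínez, Molina and Raydan [6] allowed longer delays and weighted quotients. Narushima, Wakamatsu and Yabe [9] allowed convex combinations of such quotients, which gives the *extended Barzilai-Borwein* (EBB) method. Their main result [9, Theorem 2.3] is its global convergence for (1.1). They report an independent proof by Yuan [15].

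The proof in [9] follows the pattern of [6, 11]. The first eigencomponent of the error tends to zero. If the first $p-1$ components tend to zero, an argument by contradiction shows that the $p$-th has lower limit zero. A study of its excursions above a threshold then shows that it converges. Dai [3] gave a general condition for R-linear convergence based on a related componentwise mechanism.

The shortest proof that we know in the literature is due to Li and Sun [7], for the original Barzilai-Borwein method. It distinguishes two modes for each component and proceeds by induction on the components, with a minimal counterexample argument inside each induction step. It gives the factor $1-1/\kappa$. Li and Huang [8] obtained componentwise bounds of this kind for a broad class of retarded step sizes (see the account in [12]).

Recently, Yang and Yuan [12] used ergodic theory to show that the sharp factor is $(\kappa-1)/(\kappa+1)$ for delay one and a fixed weight. For the same rules they gave two further proofs of R-linear convergence. One combines a Lyapunov function built from the two extreme components with compactness and an induction over subsets of the spectrum [13]. The other takes Raydan's theorem as its input [14].

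In this paper, we treat all components at once by means of the single quantity

$$V_k=g_k^TA^pg_k,$$

where $p$ is a fixed negative integer of large modulus. A step can increase only the components whose eigenvalues exceed $2\alpha_k$, and $A^p$ gives these components very little weight. This leads directly to

$$V_{k+1}\le c\max\{V_k,V_\nu\}$$

for a constant $c<1$ and a recent index $\nu$. The proof consists of one scalar inequality and the convexity of the exponential function. It uses no induction over the spectrum, no argument by contradiction, no compactness and no earlier convergence theorem.

Several ingredients have precedents. The separation of contracting and expanding components, and the crude bound on growth during a delay, already occur in [6, 9, 11]. Moments of the gradient with respect to $A$ are a standard tool for methods without delay [10]. Delayed inequalities like the one above are familiar from asynchronous iterations [5]. To our knowledge, the new point is that a sufficiently negative power of $A$ yields such an inequality for methods of Barzilai-Borwein type.

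Section 2 states the method and proves the two convergence theorems of [9] for problem (1.1). Section 3, which is not needed for those theorems, extends the upper bound $(\kappa-1)/(\kappa+1)$ of [12] to every EBB method.

## 2 Extended Barzilai-Borwein Method for Quadratic Functions

Fix positive integers $\ell$ and $m$, and integers $q_1,\dots,q_m$ of any sign. The EBB method uses

$$\alpha_k=\sum_{i=1}^{\ell}\phi_i\,\frac{g_{\nu_i(k)}^TA^{\rho_i(k)+1}g_{\nu_i(k)}}{g_{\nu_i(k)}^TA^{\rho_i(k)}g_{\nu_i(k)}},\qquad \phi_i\ge0,\quad\sum_{i=1}^{\ell}\phi_i=1, \tag{2.1}$$

where the integers $\nu_i(k)$ and $\rho_i(k)$ are arbitrary subject to

$$\max\{0,k-m\}\le\nu_i(k)\le k,\qquad \rho_i(k)\in\{q_1,\dots,q_m\}.$$

The coefficients $\phi_i$ are constant in [9]. Here they may also depend on $k$.

**Algorithm EBB.**

- **Step 0.** Choose $x_0\in\mathbf R^n$ and put $k=0$.
- **Step 1.** Terminate if $g_k=0$, that is, if $x_k=x_*$.
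- **Step 2.** Obtain $\alpha_k$ from (2.1) and $x_{k+1}$ from (1.2). Increase $k$ by one and return to Step 1.

Each quotient in (2.1) is the Rayleigh quotient of $A$ at a nonzero vector $A^{\rho/2}g_\nu$. Hence $\lambda_1\le\alpha_k\le\lambda_n$. Putting $B_k=A/\alpha_k$, we have

$$g_{k+1}=(I-B_k)g_k, \tag{2.2}$$

and every eigenvalue $t$ of $B_k$ satisfies

$$1/\kappa\le t\le\kappa,\qquad |1-t|\le\kappa. \tag{2.3}$$

All matrices below are diagonal in one orthonormal basis of eigenvectors of $A$. Thus an inequality that holds at each eigenvalue of $B_k$ passes to the corresponding quadratic forms.

### 2.1 Global Convergence

Let $q=\min_j q_j$. The following lemma contains all that we still need from (2.1).

**Lemma 2.1.** *For every step $k$ there is an index $\nu$ with $\max\{0,k-m\}\le\nu\le k$ such that*

$$g_k^TB_k^{q}g_k\le\kappa^{2m}\,g_\nu^TB_k^{q-N}g_\nu\qquad\text{for all }N\ge0.$$

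*Proof.* At least one quotient in (2.1) is no larger than their average $\alpha_k$. Let $\nu$ and $\rho$ be its index and exponent, and put $h(r)=g_\nu^TB_k^rg_\nu$ for $r\in\mathbf R$. Then $h(\rho+1)\le h(\rho)$. The function $h$ is convex, being a nonnegative combination of exponentials $t^r$. It is therefore nonincreasing on $(-\infty,\rho]$, and so $h(q)\le h(q-N)$.

At most $m$ steps lead from $g_\nu$ to $g_k$. By (2.2) and (2.3), each multiplies every eigencomponent by a number of modulus at most $\kappa$. Hence $g_k^TB_k^qg_k\le\kappa^{2m}h(q)\le\kappa^{2m}h(q-N)$. □

We can now prove Theorem 2.3 of [9], together with a rate.

**Theorem 2.2.** *For problem (1.1) and any starting point, Algorithm EBB either reaches $x_*$ in finitely many steps or generates a sequence converging to $x_*$. The convergence is R-linear, with constants depending only on $\kappa$, $m$ and $q$.*

*Proof.* Put $\theta=1-1/(2\kappa)$, and fix a positive integer $N$ so large that

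$$c:=\theta^2+\frac{\kappa^{2m+2}}{(1+\theta)^N}<1.$$

Let $p=q-N$ and $V_k=g_k^TA^pg_k$. Every eigenvalue $t$ of $B_k$ satisfies

$$(1-t)^2\le\theta^2+\kappa^2\Big(\frac{t}{1+\theta}\Big)^N. \tag{2.4}$$

Indeed, by (2.3), the first term on the right suffices if $t\le1+\theta$, and the second suffices otherwise. Multiplying (2.4) by $t^p$ and using (2.2), we obtain

$$g_{k+1}^TB_k^pg_{k+1}\le\theta^2\,g_k^TB_k^pg_k+\frac{\kappa^2}{(1+\theta)^N}\,g_k^TB_k^qg_k.$$

We apply Lemma 2.1 to the last term and multiply by $\alpha_k^p$. Since $\alpha_k^pB_k^p=A^p$, this gives

$$V_{k+1}\le\theta^2V_k+\frac{\kappa^{2m+2}}{(1+\theta)^N}V_\nu\le c\max\{V_k,V_\nu\}. \tag{2.5}$$

Because $\nu\ge k-m$, induction on $k$ yields $V_k\le c^{k/(m+1)}V_0$. Finally, $V_k=(x_k-x_*)^TA^{p+2}(x_k-x_*)$, and hence

$$\|x_k-x_*\|^2\le\kappa^{|p+2|}\,c^{k/(m+1)}\,\|x_0-x_*\|^2.\qquad\square$$

### 2.2 Q-superlinear Convergence

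The next result contains Theorem 2.4 of [9], where the exponents $\rho_i(k)$ are independent of $k$ and $\nu_i(k)\ne k$. We need neither restriction. As in [9], we pass to the limit in the normalized recurrence, but the Dennis-Moré condition used there is not required.

**Theorem 2.3.** *Suppose that Algorithm EBB for problem (1.1) does not terminate, and that $s_k/\|s_k\|\to s$, where $s_k=x_{k+1}-x_k$. Then $s$ is an eigenvector of $A$ with eigenvalue $\lambda=s^TAs$, we have $\alpha_k\to\lambda$, and $x_k\to x_*$ Q-superlinearly.*

*Proof.* Let $u_k=s_k/\|s_k\|=-g_k/\|g_k\|$ and $\tau_k=\|g_{k+1}\|/\|g_k\|\le\kappa$. Equation (2.2) reads $\tau_ku_{k+1}=u_k-Au_k/\alpha_k$, so that

$$Au_k-\alpha_k(1-\tau_k)u_k=\alpha_k\tau_k(u_k-u_{k+1})\to0.$$

Taking the inner product with $u_k$ shows that $\alpha_k(1-\tau_k)\to\lambda>0$. It follows that $As=\lambda s$.

The quotients in (2.1) are unchanged when $g_\nu$ is replaced by $u_\nu$. Each of the finitely many functions $v\mapsto v^TA^{q_j+1}v/v^TA^{q_j}v$ is continuous at $s$, with value $\lambda$. Since $\nu_i(k)\ge k-m$, we get $\alpha_k\to\lambda$, and hence $\tau_k\to0$. The conclusion follows from $\|x_{k+1}-x_*\|\le\kappa\tau_k\|x_k-x_*\|$. □

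## 3 Worst-Case Rate of Convergence for Quadratic Functions

In this section, we run the proof of Theorem 2.2 twice, with a large negative and a large positive power of $A$. We combine the two estimates by the weighted geometric mean that Yang and Yuan [12, Lemma 3 and Theorem 2] applied to the two ends of the spectrum.

Let $Q=\max_jq_j$. We first record the mirror image of Lemma 2.1.

**Lemma 3.1.** *For every step $k$ there is an index $\nu'$ with $\max\{0,k-m\}\le\nu'\le k$ such that*

$$g_k^TB_k^{Q}g_k\le\kappa^{2m}\,g_{\nu'}^TB_k^{Q+N}g_{\nu'}\qquad\text{for all }N\ge0.$$

*Proof.* Take a quotient in (2.1) that is at least $\alpha_k$, with index $\nu'$ and exponent $\rho$. The convex function $h(r)=g_{\nu'}^TB_k^rg_{\nu'}$ satisfies $h(\rho)\le h(\rho+1)$. Its successive differences are nondecreasing, so $h(r)\le h(r+1)$ for all $r\ge\rho$. This gives $h(Q)\le h(Q+N)$ for every integer $N\ge0$. Here and below, $N$ is understood to be an integer. As in Lemma 2.1, $g_k^TB_k^Qg_k\le\kappa^{2m}h(Q)$, and the claim follows. □

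**Theorem 3.2.** *Let $\gamma>(\kappa-1)/(\kappa+1)$. There is a constant $C$, depending only on $\gamma$, $\kappa$, $m$, $q$ and $Q$, such that all iterates of Algorithm EBB for problem (1.1) satisfy*

$$\|g_k\|\le C\gamma^k\|g_0\|.$$

*Proof.* Choose $\delta\in(0,1]$ with $(\kappa-1)/(\kappa+1)+2\delta\le\gamma$, and then a positive integer $N$ with $\kappa^{2m+2}(1+\delta)^{-N}\le\delta^{2m+2}$. Define

$$a_k=1-\frac{\lambda_1}{\alpha_k}+\delta,\qquad b_k=\frac{\lambda_n}{\alpha_k}-1+\delta.$$

Both numbers are at least $\delta$. Let $t$ be an eigenvalue of $B_k$, so that $\lambda_1/\alpha_k\le t\le\lambda_n/\alpha_k$. If $t\le1+\delta$, then $|1-t|\le a_k$. If $1/t\le1+\delta$, then $|1-t|\le b_k$. Together with (2.3), this shows that for every such $t$,

$$(1-t)^2\le a_k^2+\frac{\kappa^2t^N}{(1+\delta)^N},\qquad (1-t)^2\le b_k^2+\frac{\kappa^2t^{-N}}{(1+\delta)^N}.$$

Put $V_k=g_k^TA^{q-N}g_k$ and $W_k=g_k^TA^{Q+N}g_k$. We multiply the two inequalities by $t^{q-N}$ and $t^{Q+N}$, and apply Lemmas 2.1 and 3.1, respectively. As in (2.5), we obtain

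$$V_{k+1}\le a_k^2V_k+\delta^{2m+2}V_\nu,\qquad W_{k+1}\le b_k^2W_k+\delta^{2m+2}W_{\nu'}. \tag{3.1}$$

Let $P_k=\prod_{j<k}(a_j+\delta)$, with $P_0=1$. Each factor is at least $\delta$, so $P_\nu\le\delta^{-m}P_k$. If $V_j\le P_j^2V_0$ for all $j\le k$, then (3.1) gives

$$V_{k+1}\le(a_k^2+\delta^2)P_k^2V_0\le P_{k+1}^2V_0.$$

Thus $V_k\le P_k^2V_0$ for all $k$. The same argument applies to $W_k$, with $b_j$ in place of $a_j$. With $C=\kappa^{(N+\max\{|q|,|Q|\})/2}$, we conclude that

$$\|g_k\|\le C\|g_0\|\prod_{j<k}(a_j+\delta)\qquad\text{and}\qquad\|g_k\|\le C\|g_0\|\prod_{j<k}(b_j+\delta). \tag{3.2}$$

Let $w=\kappa/(\kappa+1)$, so that $w\lambda_1=(1-w)\lambda_n$. The weighted arithmetic-geometric mean inequality gives

$$(a_j+\delta)^w(b_j+\delta)^{1-w}\le wa_j+(1-w)b_j+\delta=\frac{\kappa-1}{\kappa+1}+2\delta\le\gamma.$$

Raising the two bounds in (3.2) to the powers $w$ and $1-w$ and multiplying them proves the theorem. □

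The threshold cannot be lowered when $\kappa>1$ and all $\rho_i(k)$ equal one integer $r$. This is shown by the known example of [7, Proposition 2] and [12, Corollary 1]. Let $v_1$ and $v_n$ be unit eigenvectors for $\lambda_1$ and $\lambda_n$, and take $g_0=A^{-r/2}(v_1+v_n)$. By induction, every $\alpha_k$ equals $(\lambda_1+\lambda_n)/2$, and each step multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$. Hence

$$\|g_k\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|g_0\|.$$

## 4 Concluding Remarks

For strictly convex quadratic functions, the global convergence of the EBB method follows from the single inequality (2.5). The same device bounds the R-linear factor by $(\kappa-1)/(\kappa+1)$ for arbitrary bounded delays and exponents from a finite set.

The dimension plays no role in the proofs of Theorems 2.2 and 3.2. By the spectral theorem, they remain valid for a bounded self-adjoint operator on a Hilbert space with spectrum in $[\lambda_1,\lambda_n]\subset(0,\infty)$. For the two Barzilai-Borwein step sizes, that setting was treated in [1, 12]. We have not tried to optimize the constant $C$, and we have not considered the line search method for general functions in [9, Section 3].
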